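# Side Information in Coded Computing: The Exact Price of Folding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master node evaluates a polynomial of degree $D$ on a private dataset with the help of workers, $A$ of which are Byzantine. Folded Lagrange coded computing (FLCC) showed that a few evaluations by the master make Byzantine workers almost as cheap as stragglers. We ask how many such trusted evaluations are necessary. Let each worker perform $m$ evaluations, and let $\Delta$ be the number of honest responding workers beyond the Lagrange interpolation threshold. For large $m$, field size and input dimension, the optimal number is $0$ if $\Delta\ge A$, is $1$ if $D-1\le\Delta<A$, is $\lfloor A/(\Delta+1)\rfloor$ if $0\le\Delta\le D-2$, and is linear in $m$ if $\Delta<0$. The lower bounds hold for all private encoders, including nonlinear ones, with one exception: for $0<\Delta<D-1$, the exact value is proved when colluding workers see uniformly distributed shares. The main tool is a new structure theorem for low-rank tensors in the span of a set of product tensors.

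## I. Introduction

Coded computing protects a distributed computation by giving the workers coded inputs. In Lagrange coded computing (LCC) [2], a master evaluates a polynomial $g$ of degree $D$ on $K$ inputs while hiding them from any $T$ workers. The outcome can be interpolated from
$$R_0=(K+T-1)D+1$$
correct results. Each straggler then costs one additional worker, and each Byzantine worker costs two.

Soleymani, Ali, Mahdavifar and Avestimehr [1] removed this factor of two asymptotically. Their scheme, FLCC, places $m$ batches on a single curve and list decodes the results. It then selects the true outcome using side information, namely a few *trusted evaluations* of $g$ performed by the master. With $N$ workers and $S$ stragglers, it tolerates about $(1-\epsilon)(N-S)-(K+T)D$ adversaries using $O(1/\epsilon)$ trusted evaluations.

Folding has a small cost of its own: it raises the interpolation threshold from $R_0$ to $(K+T)D=R_0+D-1$. This suggests the question studied here. *What is the least amount of side information needed with a given number of workers, and what do these $D-1$ workers buy?* We show that they buy a reduction from $A$ trusted evaluations to one.

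### A. Our contributions

Let $\Delta=N-S-A-R_0$. For large $m$, field size and input dimension, we obtain the following values.

| Spare workers | Optimal number of trusted evaluations |
|---|---|
| $\Delta\ge A$ | $0$ |
| $D-1\le\Delta<A$ | $1$ |
| $0\le\Delta\le D-2$ | $\lfloor A/(\Delta+1)\rfloor$ |
| $\Delta<0$ | $\Theta(m)$ |

Our contributions are the following.

1. We prove the lower bound in the third row, which is our main result. The encoder may be nonlinear, and the master may evaluate $g$ adaptively at arbitrary points. The bound holds for every private scheme if $\Delta=0$ or $K=1$. In particular, the table is complete for quadratic computations. In the other cases we assume that the shares of any $T$ workers are uniformly distributed, as in LCC and FLCC. Without this assumption we prove a weaker bound that is still linear in $A$.

2. We show that $o(m)$ trusted evaluations cannot save even one worker below $R_0+S+A$. Thus $A=N-S-R_0$ is the exact toleration threshold when the master's work is negligible.

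3. We give decoders attaining the table. They remove the loss of $\epsilon(N-S)$ workers in [1], and have polynomial-time randomized versions that use no list decoding.

### B. Related work

Pruning a list with a hash of the message goes back to Guruswami [3], and our deterministic one-evaluation decoder is an instance of that idea. Chen and Zhang [4] obtained optimal list sizes for folded Reed–Solomon codes, which we use to reduce the field size. Tang et al. [5] use $R_0+S+A$ workers when each result can be checked by a verifier specific to the computation. We allow only evaluations of $g$.

The closest lower bounds concern replication. Suppose that each task is assigned to $A+u$ workers. Hofmeister et al. [6] showed that gradient coding with fractional repetition needs exactly $\lfloor A/u\rfloor$ local computations. Rajesh et al. [7] treated general balanced assignments. We borrow their elimination of detected workers, and their attack in which disjoint groups tell different lies.

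In those models the tasks are unrelated, so a local computation checks one task. With coded inputs, one evaluation can check every batch at once, and the analogous bound fails for $u=\Delta+1\ge D$. The difficulty is to exclude such checks when $u<D$. To our knowledge, no earlier lower bound on side information covers coded inputs.

Converses without side information appear in [2] for linear schemes with one evaluation per worker. Input-dependent encoders were studied in [8]. Letting each factor of a product vanish on a different coalition is a standard device [2], [9]. We combine it with the splitting theorem of Lovitz and Petrov [10], a relative of Kneser's theorem for codes [11].

Sections II and III give the background and the model. Section IV presents the decoders. Section V proves the structure theorem, and Section VI derives the lower bounds. Section VII concludes.

## II. Background

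### A. Sets of product tensors

Let $V_1,\dots,V_D$ be finite-dimensional vector spaces over a field. Let $E$ be a finite multiset of nonzero product tensors $v_1\otimes\cdots\otimes v_D$. Write $V_i(E)$ for the span of the $i$-th factors, and set
$$d_i(E)=\dim V_i(E),\qquad \operatorname{rk}E=\dim\operatorname{span}E,\qquad \operatorname{ex}(E)=\sum_{i=1}^D d_i(E)-\operatorname{rk}E .$$

A tensor $w$ has *rank at most $t$* if it is a sum of at most $t$ product tensors. We write $V_1(w)$ for the smallest subspace $V'\subseteq V_1$ with $w\in V'\otimes V_2\otimes\cdots\otimes V_D$.

A multiset is *connected* if it cannot be split into two nonempty parts whose spans meet only in $0$. The maximal connected subsets of $E$ are its *components*. They partition $E$, and $\operatorname{span}E$ is the direct sum of their spans. Thus each $w\in\operatorname{span}E$ has a well-defined part $w_c$ in each component $c$. We say that $w$ *touches* $c$ if $w_c\ne0$.

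If $E\subseteq E'$, each component $c$ of $E$ lies in a component $c'$ of $E'$. A tensor in $\operatorname{span}E$ that touches $c$ also touches $c'$.

**Lemma 1** (Splitting theorem [10, Theorem 4]). *If $D\ge2$ and $E$ is connected, then $\operatorname{ex}(E)\le D-1$.*

Consequently, adding one component to a union of components raises $\operatorname{ex}$ by at most $D-1$.

### B. Lagrange coded computing and folding

In FLCC with folding parameter $m$, the master forms a vector-valued polynomial $u(z)$ of degree less than $m(K+T)$. At fixed interpolation points, its values are the $mK$ inputs and $mT$ independent uniform masks. Each worker receives the values of $u$ at $m$ further points. It returns the values there of $f=g\circ u$, and
$$\deg f\le (m(K+T)-1)D. \tag{1}$$
All these points are distinct, so the shares of any $T$ workers are uniformly distributed.

LCC is the case $m=1$. By *repeated LCC* we mean $m$ independent copies of LCC, one for each batch of $K$ inputs.

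## III. System Model

Fix $K,T,A\ge1$, $D\ge2$, $S\ge0$ and $N\ge\max\{T,S+A\}$. Put
$$k=mK,\qquad R=N-S-A,\qquad \Delta=R-R_0 .$$
The dataset is $X_1,\dots,X_k\in\mathbb F_q^r$. The function $g$ is a scalar- or vector-valued polynomial of degree at most $D$ on $\mathbb F_q^r$.

A randomized encoder, which does not depend on $g$, sends each worker $m$ points of $\mathbb F_q^r$, called its *shares*. The scheme is *private* if the joint distribution of the shares of any $T$ workers does not depend on the dataset. It is *uniform* if this distribution is uniform.

The master receives results from $N-S$ workers. At least $R$ of them return the values of $g$ at their shares, and the others return arbitrary values. The master knows the dataset and the encoder's randomness. It evaluates $g$ at no more than $t$ adaptively chosen points of $\mathbb F_q^r$, and has no other access to $g$. It must output $g(X_1),\dots,g(X_k)$.

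As in [1], the decoder may be randomized and may declare failure, but it may never give a wrong output. For every $g$, dataset, encoder outcome, straggler set and admissible results, it must succeed with positive probability. This weak requirement suffices for our lower bounds. The matching upper bounds use decoders that always succeed.

## IV. Decoding with Trusted Evaluations

We first show that one evaluation can correct errors up to the erasure bound.

**Lemma 2.** *Suppose that $n$ workers each report a vector-valued polynomial $f$ at $\mu$ points, with all points distinct. Suppose that at most $A'$ workers are wrong and that $\deg f<\mu(n-A')$.*

*(i) If $q\ge4^n\mu n$, one can compute from the reports a point $\theta$ such that the reports and $f(\theta)$ determine $f$.*

*(ii) Suppose that the points of worker $i$ are the roots of $z^\mu-a_i$, where all $a_i$ lie in a subfield $\mathbb F_p$. Given $f(\theta)$ for a uniform $\theta\in\mathbb F_q$ independent of the reports, a polynomial-time algorithm outputs $f$ or declares failure. It fails with probability at most $p^{A'}\mu n/q$.*

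*Proof.* At most $2^n$ polynomials of the allowed degree match the reports of $n-A'$ workers. Any two agree at fewer than $\mu n$ points. Hence some $\theta$ gives them all distinct values, which proves (i). Part (ii) is proved in the Appendix. ∎

**Theorem 1.** *Let $q\ge4^NmN$. The following hold with deterministic decoders.*

*(i) If $\Delta\ge D-1$, FLCC can be decoded with one trusted evaluation.*

*(ii) If $\Delta\ge0$, repeated LCC can be decoded with $\lfloor A/(\Delta+1)\rfloor$ trusted evaluations.*

*For $\Delta=0$, part (ii) holds with a polynomial-time decoder already for $q\ge N+A+K+T$.*

*Proof.* Computing $f(\theta)=g(u(\theta))$ takes one trusted evaluation. If $\Delta\ge D-1$, then $R\ge(K+T)D$, so $\deg f<mR$ by (1). Lemma 2 gives (i).

For (ii), process the batches in order, and discard every worker found to be wrong. At least $R_0+\Delta$ honest workers always remain.

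Suppose that a polynomial of degree less than $R_0$ disagrees with at most $\Delta$ remaining workers in the current batch. It then agrees with $f$ at $R_0$ points, so it equals $f$. If there is no such polynomial, at least $\Delta+1$ remaining workers are wrong. One trusted evaluation then recovers $f$ by Lemma 2 and identifies them. This happens at most $\lfloor A/(\Delta+1)\rfloor$ times.

Finally, let $\Delta=0$. Suppose that $R_0+A'$ workers remain and that $e\le A'$ of them are wrong in the current batch. For $j=0,1,\dots$, append $j$ trusted values of $f$ at new points, adding one at each step. Run the Berlekamp–Welch decoder with radius $j$, which is possible for $j\le A'$. Accept its output if it matches all $j$ trusted values.

An accepted polynomial agrees with $f$ at no fewer than $(R_0-j)+j$ points, so it equals $f$. Acceptance occurs by step $j=e$. The batch therefore costs at most $e$ evaluations and eliminates $e$ workers, so the total cost is at most $A$. ∎

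With the evaluation points of Lemma 2(ii), both parts have polynomial-time randomized versions. In part (ii), the search for a nearby polynomial is Berlekamp–Welch decoding with radius $\min\{\Delta,A'\}$, where $A'$ is $A$ minus the number of discarded workers.

**Remark 1.** For $\Delta\ge D$ and $m\ge4AN$, a field of polynomial size suffices in part (i). By [4], an $m$-folded Reed–Solomon code of length $n$ and dimension $\kappa$ has lists of size at most $L$ at radius $\frac{L}{L+1}\bigl(n-\frac{\kappa}{m-L+1}\bigr)$, for $L\le m$. With $n=A+R$, $\kappa\le m(R-1)$ and $L=2A+1$, this radius exceeds $A$. Hence $q>(2A+1)^2mN$ suffices. The list bound also covers vector-valued $g$, since any $L+1$ candidates stay distinct under some linear functional.

## V. Low-Rank Tensors in the Span of Product Tensors

Evaluations of $g$ will correspond to product tensors. A check made from $t$ trusted evaluations will correspond to a tensor of rank at most $t$. We therefore study which components such a tensor can touch while avoiding any given small subspace.

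**Definition 1.** A component $c$ of $E$ is *$(t,b)$-exposed* if the following holds for every subspace $B\subseteq V_1$ with $\dim B\le b$: some $w\in\operatorname{span}E$ of rank at most $t$ touches $c$ and satisfies $V_1(w)\cap B=0$.

We will show that the exposed components behave almost as if they lay in one connected set. The first step is a relative form of Lemma 1.

**Lemma 3.** *Let $Z_i\subseteq V_i$ for $2\le i\le D$, and put $Z=V_1\otimes Z_2\otimes\cdots\otimes Z_D$. Let $C$ be a multiset of nonzero product tensors, each of whose components is touched by some tensor in $Z\cap\operatorname{span}C$. Then*
$$\operatorname{rk}C\ \ge\ d_1(C)+\sum_{i=2}^D\dim\frac{V_i(C)+Z_i}{Z_i}.$$

*Proof.* Ranks and components are unchanged by field extension, so assume that the field is infinite. Then a single $w\in Z\cap\operatorname{span}C$ touches every component.

Let $C^j$ be the multiset obtained by keeping the first $j$ factors of each tensor in $C$. Since $\operatorname{rk}C^1=d_1(C)$, it suffices to prove
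$$\operatorname{rk}C^j\ge\operatorname{rk}C^{j-1}+\dim\frac{V_j(C)+Z_j}{Z_j},\qquad 2\le j\le D. \tag{2}$$

Let $c_1,\dots,c_s$ be the components of $C^j$. A splitting of $C^j$ gives a splitting of $C$, so each $c_\ell$ corresponds to a union of components of $C$. The part of $w$ in each such union is nonzero. Contract the last $D-j$ factors with a functional that kills none of these $s$ parts. This gives nonzero tensors $w_\ell\in\operatorname{span}c_\ell$ with
$$\sum_\ell w_\ell\in U\otimes Z_j,\qquad U=V_1\otimes\cdots\otimes V_{j-1}.$$

Regard $c_\ell$ as a connected set of product tensors in $U\otimes V_j$, and let $P_\ell$ and $P'_\ell$ be its two factor spans. Lemma 1 gives
$$\dim P_\ell+\dim P'_\ell\le\operatorname{rk}c_\ell+1.$$
Consider the summation maps
$$\phi:\bigoplus_\ell P_\ell\to U,\qquad \phi':\bigoplus_\ell P'_\ell\to V_j/Z_j .$$
The block diagonal matrix $\bigoplus_\ell w_\ell$ has rank at least $s$ and is killed by $\phi\otimes\phi'$. Sylvester's rank inequality gives $\dim\ker\phi+\dim\ker\phi'\ge s$. Therefore
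$$\dim\operatorname{im}\phi+\dim\operatorname{im}\phi'\le\sum_\ell(\operatorname{rk}c_\ell+1)-s=\operatorname{rk}C^j .$$
This is (2). ∎

**Theorem 2.** *For every $D\ge2$, $t\ge1$ and $0<\delta\le1$, there is an integer $b=b(D,t,\delta)$ with the following property. Every multiset $E$ of $n$ nonzero product tensors, over any field, has a union of components $\Gamma$ that contains all $(t,b)$-exposed components and satisfies*
$$\sum_{i=1}^Dd_i(\Gamma)\le\operatorname{rk}\Gamma+\delta n .$$

*Proof.* Set
$$M=\lceil(4D+t)/\delta\rceil,\qquad L=M^{M+t+1},\qquad b=LM(M+t).$$

*Step 1: making low-rank tensors sparse.* Start with $E'=E$. Whenever some $w\in\operatorname{span}E'$ of rank at most $t$ touches more than $M+t$ components, add its at most $t$ nonzero product summands to $E'$.

Every component touched by $w$ then lies in a new component containing an added summand, because $w$ lies in the span of those summands. So the number of components drops by more than $M$, and the process stops after at most $n/M$ rounds. At the end:

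- at most $tn/M\le n$ tensors have been added;
- $E'$ has at most $n$ components;
- every tensor of rank at most $t$ in $\operatorname{span}E'$ touches at most $M+t$ components.

Each exposed component of $E$ lies in an exposed component of $E'$. We work with $E'$ until the last paragraph of the proof.

*Step 2: sampling.* This step is in the spirit of Katz and Trevisan [12]. Call a component *small* if it has at most $M$ elements, and *large* otherwise. Let $\Gamma_0$ contain all large components, and each small component independently with probability $1/M$. Put
$$Z_i=V_i(\Gamma_0),\qquad Z=V_1\otimes Z_2\otimes\cdots\otimes Z_D .$$
We claim that each small exposed component $c$ is touched by a tensor in $Z\cap\operatorname{span}E'$ with probability at least $1-1/M$.

Make the following choices before sampling. Let $\mathcal K_1=\{c\}$. For $\ell=1,\dots,L$, let $B_\ell$ be the span of the first factors of all tensors in the components in $\mathcal K_\ell$. Choose $w^\ell\in\operatorname{span}E'$ of rank at most $t$ that touches $c$ and has $V_1(w^\ell)\cap B_\ell=0$. Let $F_\ell$ be the set of small components outside $\mathcal K_\ell$ touched by $w^\ell$, and put $\mathcal K_{\ell+1}=\mathcal K_\ell\cup F_\ell$. Since $|F_\ell|\le M+t$, we always have $\dim B_\ell\le b$. Thus these choices are possible.

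The sets $F_\ell$ are disjoint, and each is entirely sampled with probability at least $M^{-(M+t)}$. So, except with probability at most $e^{-M}\le1/M$, some $F_\ell$ is entirely sampled.

For such an $\ell$, write $w^\ell=w'+w''$, where $w'$ is the part in $\mathcal K_\ell$. Then $w''\in\operatorname{span}\Gamma_0\subseteq Z$. Choose a linear map $\pi:V_1\to V_1$ that is the identity on $B_\ell$ and zero on $V_1(w^\ell)$. Applying it to the first factor gives $0=w'+\pi w''$. Hence $w'\in Z$. Since $w'$ touches $c$, the claim follows.

*Step 3: counting.* Let $C$ be the union of the components outside $\Gamma_0$ that are touched by some tensor in $Z\cap\operatorname{span}E'$. Subtracting from such a tensor its part in $\Gamma_0$ leaves a tensor in $Z\cap\operatorname{span}C$. Lemma 3 therefore applies to $C$, and gives
$$\operatorname{ex}(\Gamma_0\cup C)\le\operatorname{ex}(\Gamma_0).$$

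There are at most $2n/M$ large components. In expectation, at most $n/M$ small components are sampled, and at most $n/M$ exposed components lie outside $\Gamma_0\cup C$. Fix a sample for which these three counts total at most $4n/M$. Let $\Gamma'$ consist of $\Gamma_0$, $C$ and the remaining exposed components. By Lemma 1,
$$\operatorname{ex}(\Gamma')\le4Dn/M.$$

Finally, $\Gamma=\Gamma'\cap E$ is a union of components of $E$ containing all the exposed ones. Deleting the added tensors lowers the rank by at most $tn/M$ and increases no $d_i$. Thus $\operatorname{ex}(\Gamma)\le(4D+t)n/M\le\delta n$. ∎

## VI. Lower Bounds on the Side Information

Throughout this section, fix a private scheme with at most $t$ trusted evaluations, over any finite field, and assume $r\ge m(K+T)+N$. It suffices to consider scalar polynomials. For a set $J$ of workers, let $\langle J\rangle$ be the span of their shares.

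The next lemma extracts linear structure from an arbitrary encoder.

**Lemma 4.** *There are a dataset and an encoder outcome such that, for every set $J$ of at most $T$ workers, $X_1,\dots,X_k$ are linearly independent modulo $\langle J\rangle$. For a uniform scheme, we may also require that the shares of each such $J$ are linearly independent.*

*Proof.* Draw the dataset uniformly, and fix $J$ with $|J|=T$. By privacy, the dataset is statistically independent of the $mT$ shares of $J$. For a uniform scheme, the dataset and these shares are $k+mT$ independent uniform vectors. In either case, the requirement for $J$ fails with probability at most
$$\sum_{j<k+mT}q^{j-r}<q^{k+mT-r}\le2^{-N}.$$
A union bound over $J$ finishes the proof. ∎

Fix such an outcome and a set of $S$ stragglers. All workers mentioned below are responding workers.

**Certificates.** Suppose that all but at most $A$ workers return only zeros. Take a successful run of the decoder with $g=0$, and let $Q$ be the set of points it evaluates. Then $|Q|\le t$, and the following holds.

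> **(C)** Every polynomial of degree at most $D$ that vanishes on $Q$ and matches the results of $R$ workers vanishes on the dataset.

Indeed, for such a polynomial the same random choices produce the same run, whose output is zero. We call $Q$ a *certificate* for the results. Fix a certificate $Q_0$ for the all-zero results.

**From points to tensors.** Given subspaces $W_1,\dots,W_D$ of $\mathbb F_q^r$, put $V_i=\mathbb F_q^r/W_i$ and
$$\psi(Y)=(Y+W_1)\otimes\cdots\otimes(Y+W_D).$$
For every linear functional $h$, the map $h\circ\psi$ is a polynomial of degree at most $D$ that vanishes on each $W_i$. Applying (C) to these polynomials gives the following.

> **(S)** If $Q_0\subseteq W_1$, then the tensors $\psi(Y)$ of the shares of any $R$ workers span every $\psi(X_x)$.

**Lemma 5.** *Let $W_i=\langle J_i\rangle$ with $|J_i|\le T-1$ for $2\le i\le D$. Let the inputs $X_x$, $x\in I$, be linearly independent modulo $W_1$. If the tensors of a collection $\mathcal Y$ of shares span all $\psi(X_x)$ with $x\in I$, then $|\mathcal Y|\ge D|I|$.*

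*Proof.* Consider the multiset consisting of the data tensors $\psi(X_x)$, $x\in I$, and the nonzero tensors of $\mathcal Y$. Let $c$ be a component with $k_c\ge1$ data tensors and $n_c$ share tensors. Its share tensors span it, so $n_c\ge\operatorname{rk}c\ge1$.

We have $d_1(c)\ge k_c$. Take a share $Y$ in $c$, held by a worker $v$. For $i\ge2$ we have $Y\notin W_i$, and the inputs are independent modulo $\langle J_i\cup\{v\}\rangle$. Hence $d_i(c)\ge k_c+1$. Lemma 1 gives
$$n_c\ge k_c+(D-1)(k_c+1)-(D-1)=Dk_c .$$
Sum over the components. ∎

We will use the following consequence. In the setting of Lemma 5, suppose that $|J_1|\le T$, that $W_1$ contains $\langle J_1\rangle$ and $Q_0$, and that $\dim W_1/\langle J_1\rangle\le e$. At least $k-e$ inputs are independent modulo $W_1$. By (S) and Lemma 5,
$$\text{any $R$ workers hold at least $D(k-e)$ shares with $\psi(Y)\ne0$.} \tag{3}$$

**Theorem 3.** *If $\Delta<0$, then $t\ge\min\{k,\ m|\Delta|/D\}$. If $0\le\Delta<A$, then $t\ge1$.*

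*Proof.* Let $\Delta<0$. Within a set of $R$ workers, choose disjoint sets $J_1,\dots,J_D$ covering as many workers as possible, subject to $|J_1|\le T$ and $|J_i|\le T-1$ for $i\ge2$. Exactly $\max\{0,DK+\Delta\}$ workers are left over. Put $W_1=\langle J_1\rangle+\operatorname{span}Q_0$. Only the leftover workers can hold shares with $\psi(Y)\ne0$, so (3) gives
$$m\max\{0,DK+\Delta\}\ge D(k-t).$$
This is the first claim.

Now let $0\le\Delta<A$. Inside a set $H$ of $R_0-1$ workers, choose disjoint sets $J_i$ of sizes $T,T-1,\dots,T-1$, and put $W_i=\langle J_i\rangle$. At most $(DK-1)m<Dk$ shares of $H$ have $\psi(Y)\neq0$. By Lemma 5, some polynomial $h\circ\psi$ vanishes on all shares of $H$ but not on the dataset.

Let $\Delta+1\le A$ other workers return the values of this polynomial, and let everyone else return zeros. The polynomial matches $R$ workers, so the empty set is not a certificate. ∎

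We now prove the main result. The adversaries split into groups, and each group tells a different lie. The lies are chosen so that refuting each one requires a new dimension in the span of the trusted points.

**Theorem 4.** *There is $m_0=m_0(N,K,D,A)$ such that the following hold for $m>m_0$ and $0\le\Delta\le D-2$.*

*(a) If the scheme is uniform, or if $\Delta=0$, then*
$$t\ge\left\lfloor\frac{A}{\Delta+1}\right\rfloor .$$

*(b) For every private scheme,*
$$t\ge\left\lfloor\frac{A}{D(K-1)+\Delta+1}\right\rfloor .$$

*Proof.* Let $\gamma$ be the denominator in the bound to be proved, and put $a=\lfloor A/\gamma\rfloor$. Suppose that $t<a$. Set
$$\delta=\frac1{2D(K+N)},\qquad b=b(D,A,\delta),\qquad e=A(b+1),\qquad m_0=2D(D+1)e .$$
For every $n\le m(K+N)$, these choices give
$$De+\delta n+t<m/D. \tag{4}$$

Choose disjoint sets of workers $J_1,\dots,J_D,H_0$ as follows.

- In case (a), take $|J_1|=T$, $|J_i|=T-1$ for $i\ge2$, and $|H_0|=DK-1$.
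- In case (b), take $|J_i|=T$ for all $i$, and $H_0=\emptyset$.

In both cases their union $H$ has $R-\gamma$ workers. Choose disjoint groups $G_1,\dots,G_a$ of $\gamma$ workers outside $H$.

*Step 1: setting up the $j$-th lie.* We construct subspaces
$$\langle J_1\rangle+\operatorname{span}Q_0=U_0\subseteq U_1\subseteq\cdots\subseteq U_a,\qquad \dim U_j/U_{j-1}\le b .$$
Given $U_{j-1}$, define $\psi_j$ using $W_1=U_{j-1}$ and $W_i=\langle J_i\rangle$ for $i\ge2$. Since $\dim U_{j-1}/\langle J_1\rangle\le e$, we can choose a set $I$ of at least $k-e$ inputs that are independent modulo $W_1$.

Let $E_j$ consist of the data tensors $\psi_j(X_x)$, $x\in I$, and the nonzero tensors of the shares of $H_0\cup G_j$. Its size $n$ is at most $m(K+N)$. By (S), applied to the $R$ workers in $H\cup G_j$, every component is spanned by its share tensors.

Call a component *ambiguous* if it contains a data tensor outside the span of its tensors from $H_0$.

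*Step 2: some ambiguous component is not $(A,b)$-exposed.* Suppose otherwise. Theorem 2 then gives a union of components $\Gamma$ that contains all ambiguous components and satisfies
$$\sum_i d_i(\Gamma)\le\operatorname{rk}\Gamma+\delta n. \tag{5}$$

In case (b), $\Gamma$ contains every data tensor, and $\operatorname{rk}\Gamma\le\gamma m\le Dk-m$. So (5) gives $D(k-e)\le Dk-m+\delta n$, contradicting (4).

In case (a), let $\Gamma$ contain $k_\Gamma$ data tensors, and $\nu_v$ share tensors of each $v\in G_j$. The data tensors outside $\Gamma$ are spanned by the tensors from $H_0$ outside $\Gamma$. By Lemma 5, at least $D(|I|-k_\Gamma)$ of the $Dk-m$ shares of $H_0$ lie outside $\Gamma$. Hence
$$\operatorname{rk}\Gamma\le Dk_\Gamma-m+De+\sum_{v\in G_j}\nu_v. \tag{6}$$

Since $\gamma\le D-1$, we can assign distinct factors $i(v)\in\{2,\dots,\gamma+1\}$ to the workers $v\in G_j$. Let $\rho_v$ be the dimension spanned by all shares of $v$ modulo $W_{i(v)}$. The shares of $v$ in $\Gamma$ span at least $\rho_v-(m-\nu_v)$ dimensions in that factor. By Lemma 4, their span is independent of the inputs. Also $d_i(\Gamma)\ge k_\Gamma$ in every factor. Therefore
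$$\sum_i d_i(\Gamma)\ge Dk_\Gamma+\sum_{v\in G_j}(\rho_v-m+\nu_v). \tag{7}$$
Combining (5), (6) and (7) gives
$$\sum_{v\in G_j}(m-\rho_v)\ge m-De-\delta n. \tag{8}$$

For a uniform scheme, every $\rho_v$ equals $m$ by Lemma 4, so (8) contradicts (4).

If $\Delta=0$, then $G_j=\{v\}$ and $i(v)=2$, and (8) says that $\rho_v\le De+\delta n$. Pick a worker $v_0\in J_1$, and set
$$J_1'=J_2\cup\{v_0\},\qquad J_2'=J_1\setminus\{v_0\},\qquad W_1'=\langle J_1'\cup\{v\}\rangle+\operatorname{span}Q_0 .$$
Then $\dim W_1'/\langle J_1'\rangle\le\rho_v+t$. Apply (3) to $H\cup\{v\}$ with these choices, keeping $J_3,\dots,J_D$. Only shares of $H_0$ can have nonzero tensors, so
$$Dk-m\ge D(k-\rho_v-t).$$
Thus $m/D\le\rho_v+t\le De+\delta n+t$, again contradicting (4).

*Step 3: choosing the lie.* Let $c_j$ be an ambiguous component that is not exposed. There is a subspace $B_j\subseteq\mathbb F_q^r/U_{j-1}$ of dimension at most $b$ such that
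$$w\in\operatorname{span}E_j,\quad \operatorname{rank}w\le A,\quad V_1(w)\cap B_j=0\quad\Longrightarrow\quad w_{c_j}=0. \tag{9}$$
Let $U_j$ be the preimage of $B_j$ in $\mathbb F_q^r$.

Since $c_j$ is ambiguous, there is a functional $h_j$ on $\operatorname{span}E_j$ that is nonzero on a data tensor, vanishes on all tensors from $H_0$, and vanishes on all components other than $c_j$. Each worker of $G_j$ returns $h_j(\psi_j(Y))$ for each of its shares $Y$. Carry this out for $j=1,\dots,a$, and let all other workers return zeros.

*Step 4: one lie survives.* At most $a\gamma\le A$ workers return nonzero values. So these results have a certificate $Q$ with $|Q|\le t<a$. The chain of subspaces $U_j\cap\operatorname{span}Q$ cannot grow at all $a$ steps. Hence, for some $j\ge1$,
$$U_j\cap\operatorname{span}Q=U_{j-1}\cap\operatorname{span}Q .$$
The image of $\operatorname{span}Q$ modulo $U_{j-1}$ then meets $B_j$ only in $0$.

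Every $w\in\operatorname{span}\psi_j(Q)$ has rank at most $t$, and $V_1(w)$ lies in that image. By (9), $h_j$ vanishes on $\operatorname{span}E_j\cap\operatorname{span}\psi_j(Q)$. It therefore extends to a functional $h$ on the whole tensor space that vanishes on $\psi_j(Q)$.

The polynomial $h\circ\psi_j$ vanishes on $Q$ and matches the results of the $R$ workers in $H\cup G_j$. It is nonzero at an input, which contradicts (C). ∎

Theorems 1, 3 and 4 combine as follows.

**Corollary 1.** *Let $m>m_0$, $r\ge m(K+T)+N$ and $q\ge4^NmN$. The minimum number of trusted evaluations over uniform schemes is*
$$t^*=\begin{cases}0,&\Delta\ge A,\\ 1,&D-1\le\Delta<A,\\ \lfloor A/(\Delta+1)\rfloor,&0\le\Delta\le D-2.\end{cases}$$
*For $\Delta<0$, it lies between $\min\{k,m|\Delta|/D\}$ and $k$. The same statements hold over all private schemes, except possibly when $K\ge2$ and $1\le\Delta\le D-2$.*

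**Remark 2.** Take the parameters used in [1]: $N=1000$, $K=180$, $T=11$, $S=20$ and $D=2$. LCC tolerates $299$ adversaries. For $m=100$, the bound of [1] gives $508$ adversaries with nine trusted evaluations. Under the hypotheses of Corollary 1, and over all private schemes, $598$ adversaries need exactly one trusted evaluation, $599$ need exactly $599$, and $600$ need at least $m/2$.

**Remark 3.** The constant $m_0$ is independent of $q$ and $r$, but our proof makes it very large. Theorems 1 and 3 hold for every $m$. The lower bounds concern one round of worker computation, $T\ge1$, and decoders that never give a wrong output.

## VII. Conclusion

We determined how the side information needed in private coded computing depends on the number of workers. At the exact toleration threshold, the master must perform one evaluation per adversary. With the $D-1$ further workers that folding requires, one evaluation suffices in total. With fewer, every private scheme needs a number of evaluations that grows linearly in $A$. It remains open whether non-uniform schemes can improve on $\lfloor A/(\Delta+1)\rfloor$ when $K\ge2$ and $1\le\Delta\le D-2$.

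## References

[1] M. Soleymani, R. E. Ali, H. Mahdavifar, and A. S. Avestimehr, "List-decodable coded computing: Breaking the adversarial toleration barrier," arXiv:2101.11653.

[2] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[3] V. Guruswami, "List decoding with side information," *IEEE Conference on Computational Complexity*, 2003.

[4] Y. Chen and Z. Zhang, "Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds," arXiv:2408.15925.

[5] T. Tang, R. E. Ali, H. Hashemi, T. Gangwani, S. Avestimehr, and M. Annavaram, "Adaptive verifiable coded computing: Towards fast, secure and private distributed machine learning," arXiv:2107.12958.

[6] C. Hofmeister, L. Maßny, E. Yaakobi, and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," arXiv:2401.02380.

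[7] A. Rajesh, N. Karamchandani, and V. M. Prabhakaran, "Byzantine-resilient distributed computation via task replication and local computations," arXiv:2507.16014.

[8] M. Rudow, K. V. Rashmi, and V. Guruswami, "A locality-based approach for coded computation," arXiv:2002.02440.

[9] O. Barkol, Y. Ishai, and E. Weinreb, "On $d$-multiplicative secret sharing," *Journal of Cryptology*, 2010.

[10] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," arXiv:2103.15633.

[11] D. Mirandola and G. Zémor, "Critical pairs for the product Singleton bound," *IEEE Transactions on Information Theory*, 2015.

[12] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *STOC*, 2000.

[13] J. J. Metzner and E. J. Kapturowski, "A general decoding technique applicable to replicated file disagreement location and concatenated code decoding," *IEEE Transactions on Information Theory*, 1990.

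## Appendix

*Proof of Lemma 2(ii).* The random point makes the workers' errors linearly independent over the subfield. They can then be located by linear algebra, as in [13].

Let $\Phi$ be the set of wrong workers. For $\Lambda\in\mathbb F_p[z]$ of degree at most $A'$, multiply the reports of each worker $i$ by $\Lambda(a_i)$. Let $P_\Lambda$ be the polynomial of degree less than $\mu n$ interpolating the resulting values.

For $i\in\Phi$, let $\eta_i$ be the polynomial of degree less than $\mu n$ that equals the errors of worker $i$ at its points and is zero at the points of all other workers. The $\eta_i$ are linearly independent. Since $\Lambda(z^\mu)f(z)$ has degree less than $\mu n$,
$$P_\Lambda(z)-\Lambda(z^\mu)f(z)=\sum_{i\in\Phi}\Lambda(a_i)\,\eta_i(z). \tag{10}$$

The decoder solves the $\mathbb F_p$-linear system
$$P_\Lambda(\theta)=\Lambda(\theta^\mu)f(\theta)$$
for $\Lambda$. It discards each worker $i$ for which every solution vanishes at $a_i$. If the remaining reports fit a polynomial of degree less than $\mu(n-A')$, it outputs that polynomial. Otherwise it declares failure.

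By (10), $\prod_{i\in\Phi}(z-a_i)$ is always a solution. Thus no correct worker is discarded, and any output equals $f$.

There are fewer than $p^{A'}$ nontrivial $\mathbb F_p$-linear combinations of the $\eta_i$, and each has fewer than $\mu n$ roots. With probability at least $1-p^{A'}\mu n/q$, none vanishes at $\theta$. In that event, (10) forces every solution to vanish at $a_i$ for all $i\in\Phi$. All wrong workers are then discarded, and decoding succeeds. ∎
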